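# Many Prices at the Rate of One: Sparse Discretization for Lipschitz Bandits, Dynamic Pricing, and Auction Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization is the standard way to learn prices and auction parameters from bandit feedback. With $d$ parameters, both its uniform and its adaptive form give worst-case regret $\tilde O(T^{(d+1)/(d+2)})$. We show that this dependence of the exponent on $d$ can be removed when the buyers' values have a bounded joint density. For any fixed number of products, the minimax regret of multi-product dynamic pricing is $T^{2/3+o(1)}$, as for a single product. Values may be correlated, their distribution may be chosen adversarially in each round, and only revenue is observed. The same upper bound holds for bundle pricing and personalized reserve prices.

These results follow from a general theorem on linear bandits. An approximation error $\varepsilon$ in a $D$-dimensional linear model is known to cost about $\varepsilon\sqrt D$ per round. We prove that it costs only $\varepsilon D^{o(1)}$ if each arm has a bounded number of nonzero features. In particular, a sum of boundedly many Lipschitz functions, each in its own metric, has a regret exponent governed by the largest of the covering dimensions rather than by their sum.

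## 1 Introduction

In a multi-armed bandit problem, an algorithm repeatedly picks an arm and sees the reward of that arm alone. When the arms form a continuum, the usual approach is to cut it into cells on which the reward is almost constant. For Lipschitz rewards in dimension $d$ this gives regret $\tilde O(T^{(d+1)/(d+2)})$, which is optimal (Kleinberg, 2004; Kleinberg, Slivkins and Upfal, 2019).

Podimata and Slivkins (2021) showed how to refine the cells adaptively against an adversary. Their full version applies this to reserve prices and to pricing $d$ products. Adaptivity helps on favorable instances, but the worst-case exponent is still $(d+1)/(d+2)$, and it tends to $1$ as the seller adds products.

We ask whether pricing is really this hard. Our approach uses several coarse partitions at once and approximates the reward by a sum with one term per partition. Such a model has few parameters. The difficulty is that regression can amplify its approximation error polynomially. Our main result is that this amplification can always be avoided.

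**Problem Statement: Bandits with a Sparse Discretization.** There is a set $\mathcal A$ of arms and a horizon $T\ge2$. In round $t$, an adversary who knows the past picks the distribution of a reward function $g_t:\mathcal A\to[0,1]$, with mean $\mu_t$. Simultaneously, the algorithm picks an arm $x_t$. It then observes $g_t(x_t)$. Regret is
$$R(T)=\sup_{x\in\mathcal A}\sum_{t\le T}\big(\mu_t(x)-\mu_t(x_t)\big).$$

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. A *$(k,D,\varepsilon)$-discretization* is a known map $\phi$ from arms to $k$-sparse vectors in $\mathbb R^D$ such that, in every round, some $\theta_t\in\mathbb R^D$ satisfies
$$|\mu_t(x)-\langle\phi(x),\theta_t\rangle|\le\varepsilon\qquad\forall x\in\mathcal A. \tag{1}$$
No bound is placed on $\theta_t$ or on the entries of $\phi$. Ordinary discretization has $k=1$.

**Our Results.** For finite $\mathcal A$, fixed $k$ and any fixed $\alpha>0$, we obtain
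$$\mathbb E[R(T)]\le O(D^{\alpha})\cdot\Big(\sqrt{DT}\,\ln(|\mathcal A|T)+\varepsilon T\Big). \tag{2}$$
For general features the last term must be about $\varepsilon\sqrt D\,T$ (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020). Bound (2) has three consequences.

- *Lipschitz bandits.* Suppose the mean reward is a sum of $k$ functions, each Lipschitz in its own metric of covering dimension $d$. We obtain regret $T^{(d+1)/(d+2)+o(1)}$. Treating the sum as one Lipschitz function can raise the dimension to $kd$.
- *Multi-product pricing.* For unit-demand buyers whose values have bounded density, we obtain regret $T^{2/3+o(1)}$ for every fixed number $d$ of products. We also prove an $\Omega(T^{2/3})$ lower bound for every $d$.
- *Auction tuning.* Under the same density assumption, the upper bound holds for every family of mechanisms whose revenue is piecewise affine in the values, with boundedly many boundaries in fixed directions.

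**Challenges and Techniques.** A linear estimator writes $\phi(x)=\sum_y\lambda(y)\phi(y)$ and combines the rewards of the arms $y$ accordingly. Its bias is about $\varepsilon\|\lambda\|_1$. The arms $y$ must come from those the algorithm currently wants to play, and that set may have no useful geometry.

We therefore prove a statement about arbitrary sets: *among any $D^{1+\alpha}$ sparse vectors in $\mathbb R^D$, with $D$ large, one is a combination of the others with $\|\lambda\|_1=O(D^\alpha)$.* For signed incidence vectors of a graph, this follows from the existence of short cycles. For $k\ge3$, dependencies of small support need not exist, so the coefficients must be spread over many scales. We obtain them from an orthogonal projection on a carefully selected and reweighted subfamily.

**Remarks.** Our results concern exponents. The hidden constants grow very quickly with $k$, $d$ and $1/\alpha$. The pricing bounds of Podimata and Slivkins need no density assumption, while ours do. Some such assumption is necessary for the class of rewards in Section 5: the reward $\mathbf 1\{x\le v\le x+T^{-2}\}$ with a fixed unknown value $v$ forces linear regret.

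### 1.1 Related Work

**Dynamic pricing and auctions.** Kleinberg and Leighton (2003) identified the exponent $2/3$ for one product. For $d$ parameters, the exponent $(d+1)/(d+2)$ also appears in Balcan, Dick and Vitercik (2018), who study pricing and auctions under bounded densities. Teng and Wang (2025) bound the query complexity of unit-demand pricing with independent values.

The closest results are due to Castiglioni, Lunghi and Marchesi. They consider i.i.d. values and objectives $h(x)\Pr[v\le x]$ with $h$ known and Lipschitz. They prove regret $\tilde O(T^{3/4})$ in every dimension (2026a) and $\tilde O(T^{7/10})$ in dimension two (2026b), and they settle the special case of bilateral-trade profit (2026c). Their $T^{3/4}$ and $T^{7/10}$ bounds need no density assumption. Under a density bound, we improve both exponents to $2/3+o(1)$, allow an adversary, and cover many more objectives.

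**Misspecified linear bandits.** Lattimore et al. (2020) prove the upper bound $\tilde O(\sqrt{DT}+\varepsilon\sqrt D\,T)$ for stochastic rewards. With the features of Section 5, it gives only $T^{3/4+o(1)}$. Zanette et al. (2019) control amplification through interpolation coefficients of small $\ell_1$ norm. They assume such coefficients are available, whereas we prove that they exist. Dong and Yang (2023) study a different kind of sparsity, that of $\theta$.

**Tools.** Our algorithm follows GeometricHedge (Dani, Hayes and Kakade, 2007), with an optimistic bonus as in EXP3.P (Auer et al., 2002). Our features for pricing are a form of sparse grid (Smolyak, 1963), and Castiglioni et al. (2026a) use a related family of boxes. The structural proof borrows three ideas: the Hoeffding decomposition, Faddeev's method of passing to a system of equations whose iterates are Hilbert–Schmidt, and reweighting to equalize leverage in the manner of Lewis and Forster.

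### 1.2 Paper Organization

Section 2 describes the algorithm. Section 3 states the main results, and Section 4 outlines their proofs. Section 5 treats the applications. Appendix A contains the full analysis and Appendix B the lower bound.

## 2 Our Algorithm: Hedge with Bounded Extrapolation

Let $\mathcal A$ be finite. The algorithm has a budget $A\ge1$ and a learning rate $\eta\in(0,1/2]$. An *$A$-representation* of an arm $x$ is a vector $\lambda\in\mathbb R^{\mathcal A}$ with
$$\sum_y\lambda(y)\phi(y)=\phi(x),\qquad\|\lambda\|_1\le A.$$
The indicator of $x$ is always one. The algorithm looks for the representation best covered by its current distribution.

**Algorithm 1.** In each round $t=1,\dots,T$:

1. Set $p_t(x)\propto\exp\big(\eta\sum_{s<t}\hat g_s(x)\big)$. Play $x_t\sim p_t$ and observe $g_t(x_t)$.
2. For each arm $x$, find an $A$-representation $\lambda_{t,x}$ minimizing $\max_y|\lambda(y)|/p_t(y)$. Let $V_t(x)$ be $A$ times this minimum.
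3. For each arm $x$, set
$$\hat g_t(x)=\begin{cases}\dfrac{\lambda_{t,x}(x_t)\,g_t(x_t)}{p_t(x_t)}+\eta V_t(x)&\text{if }\eta V_t(x)\le\frac12,\\[2mm]1&\text{otherwise.}\end{cases}$$

**Remarks.** Step 2 solves one linear program per arm. The budget controls the bias of the estimate, and $V_t(x)$ controls its variance. There is no forced exploration: an arm that cannot be estimated is credited with the largest possible reward.

## 3 Our Results

**Short dependencies.** The analysis rests on the following theorem.

**Theorem 3.1.** *For every $k\in\mathbb N$ and $\alpha\in(0,1]$ there is $C=C(k,\alpha)\ge1$ with the following property. In any family of at least $CD^{1+\alpha}$ $k$-sparse vectors in $\mathbb R^D$, some member is a linear combination of the others with coefficients of $\ell_1$ norm at most $CD^\alpha$.*

**Regret bounds.** We use the parameters
$$A=CD^\alpha,\qquad n_0=\lceil CD^{1+\alpha}\rceil,\qquad\Lambda=4A^2n_0,\qquad\eta=(\Lambda T)^{-1/2}.$$

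**Theorem 3.2.** *Given a $(k,D,\varepsilon)$-discretization of a finite arm set, Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le\frac{2\ln|\mathcal A|}{\eta}+\eta T\Big(5+4\Lambda\ln\frac1\eta\Big)+2(A+1)\varepsilon T.$$

Since $\Lambda=O(D^{1+3\alpha})$, running the algorithm with $\alpha/2$ in place of $\alpha$ gives (2).

**Sums of Lipschitz functions.** The next corollary allows any arm set and any relation between the metrics.

**Corollary 3.3.** *Let $\mathcal D_1,\dots,\mathcal D_k$ be known pseudometrics on $\mathcal A$. Suppose that under each of them, for all $r\in(0,1]$, the set $\mathcal A$ can be partitioned into at most $\gamma r^{-d}$ sets of diameter at most $r$. Suppose each $\mu_t$ is a sum of $k$ functions, the $i$-th of which is 1-Lipschitz under $\mathcal D_i$. Then for every $\alpha>0$ one can achieve*
$$\mathbb E[R(T)]=O_{k,d,\gamma,\alpha}\big(T^{(d+1)/(d+2)+\alpha}\big).$$

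*Proof.* Take the $k$ partitions at scale $r=T^{-1/(d+2)}$. Keep one arm from each cell of their common refinement. This leaves at most $(\gamma r^{-d})^k$ arms and adds at most $krT$ to the regret. Let $\phi(x)$ indicate the $k$ cells containing $x$. Then (1) holds with $D\le k\gamma r^{-d}$ and $\varepsilon=kr$. Apply (2) with $\alpha/2$. ∎

The exponent is optimal, by the known lower bound for $k=1$.

## 4 Regret Analysis (Outline)

Parts I–IV prove Theorem 3.1, and Part V deduces Theorem 3.2.

**Part I: A Regular Subfamily.** The position of the $i$-th nonzero entry defines a partition of the $n$ vectors. For each $J\subseteq[k]$, the partitions indexed by $J$ generate connected components. We pass to a large subfamily whose components cannot be made much smaller without discarding most vectors.

**Part II: Mixing.** In this subfamily, a walk that repeatedly uses all partitions in $J$ spreads over most of a $J$-component, in the sense of entropy. A bounded number of repetitions suffices.

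**Part III: Decomposing the Projection.** Consider the orthogonal projection onto the functions that are sums of one term per partition. Inclusion–exclusion splits it into matrices $K_J$. An exact identity writes $K_J$ as a sum of products of lower-order matrices, plus a high power of $K_J$. Mixing bounds the trace of this power. If its diagonal entries are all close to this average bound, the rows of $K_J$ have small $\ell_1$ norm.

**Part IV: Reweighting.** A fixed-point argument gives weights under which the diagonal condition holds for all $J$ at once. One row of the projection then gives the dependency.

**Part V: The Regret Bound.** By a leave-one-out argument, a random arm from $p_t$ usually has an $A$-representation over a modest sample from $p_t$. This gives the tail bound $p_t\{V_t>u\}\le\Lambda/u$, which is all that the multiplicative-weights analysis needs.

## 5 Applications: Dynamic Pricing and Auction Tuning

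### 5.1 Problem Formulations and a Common Framing

In round $t$, the adversary picks a distribution on $[0,1]^d$ with density at most a known $\sigma\ge1$. A value vector $v_t$ is drawn from it. The algorithm receives $g(x_t,v_t)\in[0,1]$ and observes nothing else. The function $g$ is known.

Call $g$ *polyhedral* if there are nonzero vectors $a_1,\dots,a_m\in\mathbb R^d$, with repetitions allowed, such that for every arm $x$ and almost every $v$,
$$g(x,v)=\sum_{I\subseteq[m]}\ell_{x,I}(v)\prod_{j\in I}\mathbf 1\{\langle a_j,v\rangle\le b_j(x)\}. \tag{3}$$
Here the $\ell_{x,I}$ are affine functions with uniformly bounded coefficients. In other words, $g(x,\cdot)$ is affine on each cell cut out by $m$ hyperplanes whose directions do not depend on $x$. The offsets and coefficients may depend on $x$ in any way.

The following problems are polyhedral once revenue is scaled to $[0,1]$.

1. **Multi-product pricing.** The seller posts $x\in[0,1]^d$. The buyer takes a product maximizing $v_i-x_i$, if this is nonnegative. The hyperplanes are $v_i=x_i$ and $v_i-v_j=x_i-x_j$.
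2. **Bundle pricing.** The values of the bundles are distinct fixed linear forms in $v$. This includes additive buyers, and unrestricted valuations with one coordinate per nonempty bundle. The arms may be any family of price menus, such as all item pricings.
3. **Personalized reserves.** A second-price auction has $d$ bidders with reserves $x_1,\dots,x_d$, applied before or after the highest bidder is selected. The hyperplanes are $v_i=v_j$ and $v_i=x_j$.
4. **Posted prices with several agents.** This covers sequential offers to $d$ buyers. It also covers fixed-price trades with reward $h(x)\mathbf 1\{v\le x\}$, for any known $h$ with values in $[0,1]$.

**Theorem 5.1.** *For every polyhedral $g$ and every $\alpha>0$, one can achieve*
$$\mathbb E[R(T)]=O_{g,\alpha}\big(\sigma^{1/3}T^{2/3+\alpha}\big).$$

*Proof.* Assume $\sigma\le T$, since otherwise the bound is trivial. Rescale each $\langle a_j,v\rangle$ affinely to a variable $y_j\in[1/4,3/4]$. The indicators in (3) become $h_j=\mathbf 1\{y_j\le\beta_j(x)\}$, and we may take $\beta_j(x)\in[0,1)$.

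*Finitely many arms.* Round the thresholds $\beta_j(x)$ and the coefficients in (3) to multiples of $T^{-2}$. Arms with the same rounding have mean rewards within $O(\sigma T^{-2})$ of each other. Keeping one arm per rounding leaves $T^{O(1)}$ arms and adds $O(1)$ regret.

*Independent directions.* We use a relation of Varchenko and Gelfand (1987). Suppose $\sum_{j\in I}c_ja_j=0$ with all $c_j\ne0$. Then $\sum_{j\in I}c_j(\langle a_j,v\rangle-b_j(x))$ does not depend on $v$. Negating $c$ if needed, we may assume it is nonpositive. Its terms cannot all be positive, so almost everywhere
$$\prod_{c_j<0}h_j\prod_{c_j>0}(1-h_j)=0.$$
Expanding writes $\prod_{j\in I}h_j$ as a signed sum of shorter products. By repeating this, we may assume that (3) involves only sets $I$ with linearly independent $a_j$. The coefficients remain bounded. For such $I$, the vector $y_I=(y_j)_{j\in I}$ has density $O(\sigma)$.

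*Sparse features.* Fix integers $L,M\ge2$, treating $L$ as a constant. Let $\beta^{(l)}$ be $\beta$ rounded down to a multiple of $M^{-l}$. Split $[0,\beta]$ into the intervals $[\beta^{(l)},\beta^{(l+1)})$ of levels $l=0,\dots,L-1$ and the interval $[\beta^{(L)},\beta]$ of level $L$. A level-$l$ interval has length at most $M^{-l}$. For $l<L$, at most $M^{l+1}$ such intervals occur as $\beta$ varies.

Taking products splits $\prod_{j\in I}[0,\beta_j(x)]$ into at most $(L+1)^d$ boxes. Discard those whose levels sum to at least $L$. Each has volume at most $M^{-L}$, so the mean reward changes by $O(\sigma M^{-L})$. Over all arms, only $O(M^{L+d})$ distinct boxes remain.

Introduce one feature for each set $I$, remaining box $B$, and function $\psi\in\{1,v_1,\dots,v_d\}$. Its entry in $\theta_t$ is $\mathbb E[\psi(v_t)\mathbf 1\{y_I\in B\}]$ under the round-$t$ distribution. Its entry in $\phi(x)$ is the corresponding coefficient for arm $x$. This is a discretization with
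$$k=O_{g,L}(1),\qquad D=O(M^{L+d}),\qquad\varepsilon=O(\sigma M^{-L}).$$

*Tuning.* Let $Z=(\sigma^2T)^{1/3}\le T$ and $M=\lceil Z^{1/L}\rceil$. Then $D=O(Z^{1+d/L})$, $\varepsilon=O(\sigma/Z)$, and $\sqrt{ZT}=\sigma T/Z=\sigma^{1/3}T^{2/3}$. Take $L\ge\max\{2,d,d/\alpha\}$ and apply (2) with $\alpha/8$. The additional factor is $O(T^{\alpha/4}\cdot T^{\alpha/2}\ln T)=O(T^\alpha)$. ∎

### 5.2 Multi-Product Dynamic Pricing

For multi-product pricing, Theorem 5.1 gives the exact exponent.

**Theorem 5.2.** *Fix $d\ge1$ and $\sigma\ge4(8d)^{d-1}$. The minimax expected regret of pricing $d$ products under density bound $\sigma$ is $T^{2/3+o(1)}$. The lower bound $\Omega_d(T^{2/3})$ holds even if buyers are i.i.d. and the seller sees which product is bought.*

The lower bound is proved in Appendix B.

## 6 Conclusion

Sparse features can be used in bandit problems with almost no amplification of their approximation error. As a result, under a density bound, the regret exponent of dynamic pricing does not depend on the number of products.

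Two questions remain. The first is whether the factors $D^\alpha$ in Theorem 3.1 can be replaced by polylogarithmic ones. The second is whether sparse discretization can be combined with adversarial zooming, so that the exponent in Corollary 3.3 improves on favorable instances.

## A Regret Analysis (Details)

Sections A.1–A.4 prove Theorem 3.1. In them, $O(\cdot)$ hides constants depending only on $k$ and $\alpha$. Logarithms and entropies $H$ are in base 2.

By adding zero coordinates and enlarging $C$, we may assume that $D$ is large in terms of $k,\alpha$. It suffices to treat a family $(\phi(x))_{x\in\Omega}$ of size $n=\lceil D^{1+\alpha}\rceil$. Write
$$\phi(x)=\sum_{i=1}^k a_i(x)\,\mathbf e_{\pi_i(x)},\qquad a_i(x)\in\mathbb R,\quad\pi_i(x)\in[D],$$
where $\mathbf e_1,\dots,\mathbf e_D$ is the standard basis.

### A.1 A Regular Subfamily

Let $Y\subseteq\Omega$ and $\emptyset\ne J\subseteq[k]$. Join $x,y\in Y$ if $\pi_i(x)=\pi_i(y)$ for some $i\in J$. The connected components are the *$J$-components* of $Y$. Let $N_J(Y)$ be the size of the largest.

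Put $\kappa=\alpha/2^{k+2}$. Choose a nonempty $S\subseteq\Omega$ maximizing $|S|/\prod_JN_J(S)^\kappa$, and write $N_J=N_J(S)$. Comparing $S$ with $\Omega$, and with its own subsets, gives
$$|S|\ge n^{1-\alpha/4}\ge D^{1+\alpha/2}, \tag{4}$$
$$|Y|\le\big(N_J(Y)/N_J\big)^\kappa\,|S|\qquad\text{for all }J\text{ and all }\emptyset\ne Y\subseteq S. \tag{5}$$
For (5), note that no component grows on passing to a subset.

Call the $J$-components of $S$ the *$J$-cells*, and let $\Pi_J(x)$ be the one containing $x$. If $I\subseteq J$, each $I$-cell lies in a $J$-cell. For nonempty $B\subseteq S$ define
$$c_I(B)=N_I\cdot\#\{I\text{-cells meeting }B\}\,/\,|B|.$$

**Lemma A.1.** *There is $S'\subseteq S$ with $|S'|\ge|S|/2$ such that, for all nonempty $B\subseteq S'$ and nonempty $I,L\subseteq[k]$,*
$$c_I(B)\,c_L(B)\ge\big(N_{I\cup L}/|B|\big)^\kappa/\log^2n.$$

*Proof.* Fix $I,L$ and put $J=I\cup L$. Take a maximal family of disjoint subsets of $S$ that violate the inequality. For a power of two $M$, let $\mathcal B$ consist of its members with size in $(M/2,M]$.

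Each $I$-cell $Q$ selects at most one member of $\mathcal B$, choosing $B$ with probability $|Q\cap B|/N_I$. Each $L$-cell does likewise with $N_L$. All selections are independent. Keep $x\in B$ if its $I$-cell and its $L$-cell both select $B$.

Let $r_I(x),r_L(x)$ be the probabilities of these two selections. The average of $1/r_I$ over $B$ is $c_I(B)$, and similarly for $L$. The function $(s,t)\mapsto1/(st)$ is convex on the positive quadrant. So the expected fraction of $B$ kept is at least
$$\frac1{c_I(B)c_L(B)}\ge\frac{\log^2n}{2}\Big(\frac M{N_J}\Big)^\kappa.$$

Two kept points that share an $I$-cell or an $L$-cell belong to the same $B$. Hence the kept set has $J$-components of size at most $M$, and by (5) it has at most $(M/N_J)^\kappa|S|$ points. It follows that $\sum_{B\in\mathcal B}|B|\le2|S|/\log^2n$.

Delete all these sets, for all $M,I,L$. This removes $O(|S|/\log n)$ points. By maximality, no violating set remains. ∎

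For a random element $X$ of $S'$, define its *deficiency*
$$\delta_I(X)=\log N_I-H(X\mid\Pi_I(X))\ \ge0.$$

**Lemma A.2.** $\ \kappa\,\delta_{I\cup L}(X)\le\delta_I(X)+\delta_L(X)+O(\log\log n)$.

*Proof.* Put $J=I\cup L$. All three deficiencies are averages of their values conditional on $\Pi_J(X)$. So we may assume $X$ lies in one $J$-cell, in which case $\delta_J(X)=\log N_J-H(X)$.

Let $\nu$ be the law of $X$, and set
$$Z=\Big(\Big\lceil\log\tfrac1{\nu(X)}\Big\rceil,\ \Big\lceil\log\tfrac1{\nu(\Pi_I(X))}\Big\rceil,\ \Big\lceil\log\tfrac1{\nu(\Pi_L(X))}\Big\rceil\Big).$$
Each coordinate is a nonnegative integer with mean at most $1+\log n$. Therefore $H(Z)=O(\log\log n)$.

Let $B$ be the set on which $Z$ takes a given value $(z_1,z_2,z_3)$. Then $\nu(B)2^{z_1-1}\le|B|\le2^{z_1}$. Also, $B$ meets at most $2^{z_2}$ $I$-cells and at most $2^{z_3}$ $L$-cells. Taking logarithms in Lemma A.1,
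$$\kappa(\log N_J-z_1)\le(\log N_I+z_2-z_1)+(\log N_L+z_3-z_1)+2\log\tfrac1{\nu(B)}+O(\log\log n).$$
Now average over $Z$. Its coordinates have means within 1 of $H(X)$, $H(\Pi_I(X))$ and $H(\Pi_L(X))$. The mean of $\log(1/\nu(B))$ is $H(Z)$. ∎

### A.2 Mixing

Define $S'\times S'$ matrices
$$P_I(x,y)=\mathbf 1\{\Pi_I(x)=\Pi_I(y)\}/N_I.$$
A *$J$-word* is a product $P_{I_1}\cdots P_{I_r}$ with $I_1\cup\dots\cup I_r=J$. Every word is nonnegative and has row and column sums at most 1.

**Lemma A.3.** *There is $b=b(k,\alpha)$ such that every entry of a product of $q$ $J$-words is at most $n^{b/q}(\log n)^b/N_J$.*

*Proof.* Write the whole product as $P_{I_1}\cdots P_{I_r}$, and let $\omega$ be its $(x,y)$ entry. We may assume $\omega\ge1/n$.

Let $(X_0,\dots,X_r)$ be uniform over the sequences in $S'$ from $x$ to $y$ in which $X_{j-1}$ and $X_j$ share an $I_j$-cell for each $j$. There are $\omega\prod_jN_{I_j}$ such sequences. Since $X_{j-1}$ determines $\Pi_{I_j}(X_j)$, the chain rule gives
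$$\log\omega+\sum_j\log N_{I_j}\le\sum_jH(X_j\mid\Pi_{I_j}(X_j)).$$
Thus $\sum_j\delta_{I_j}(X_j)\le\log n$. Reversing time gives $\sum_j\delta_{I_j}(X_{j-1})\le\log n$. So the indices $j$ of one of the $q$ words satisfy
$$\sum_j\big(\delta_{I_j}(X_{j-1})+\delta_{I_j}(X_j)\big)\le(2\log n)/q. \tag{6}$$

Within this word, let $L_j$ be the union of its index sets up to position $j$, and let $u_j=\delta_{L_j}(X_j)$. At the first position, $u_j=\delta_{I_j}(X_j)$. At each later one, $X_{j-1}$ and $X_j$ share both their $I_j$-cell and their $L_j$-cell. Hence
$$u_j-\delta_{L_j}(X_{j-1})=H(X_{j-1})-H(X_j)=\delta_{I_j}(X_j)-\delta_{I_j}(X_{j-1})\le\delta_{I_j}(X_j).$$
If $L_j=L_{j-1}$, then $\delta_{L_j}(X_{j-1})=u_{j-1}$. Otherwise Lemma A.2 gives
$$\delta_{L_j}(X_{j-1})\le\kappa^{-1}\big(u_{j-1}+\delta_{I_j}(X_{j-1})+O(\log\log n)\big).$$
The second case occurs fewer than $k$ times. At the last position $j$ of the word we have $L_j=J$, so (6) yields
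$$\log N_J-H(X_j)\le u_j\le\kappa^{-k}\big((2\log n)/q+O(\log\log n)\big). \tag{7}$$

The law of this $X_j$ is $z\mapsto f(z)f'(z)/\omega$, where
$$f(z)=(P_{I_1}\cdots P_{I_j})(x,z),\qquad f'(z)=(P_{I_{j+1}}\cdots P_{I_r})(z,y).$$
Both $f$ and $f'$ have total mass at most 1. By Gibbs' inequality,
$$H(X_j)=\log\omega+\mathbb E\log\tfrac1{f(X_j)}+\mathbb E\log\tfrac1{f'(X_j)}\ge\log\omega+2H(X_j).$$
So $\omega\le2^{-H(X_j)}$, and (7) completes the proof. ∎

### A.3 Decomposing the Projection

For $I\subseteq[k]$, let $\mathcal F_I\subseteq\mathbb R^{S'}$ be the space of functions
$$x\mapsto\sum_{i\in I}a_i(x)\,\vartheta_i(\pi_i(x)),\qquad\vartheta_i:[D]\to\mathbb R.$$
Then $\dim\mathcal F_{[k]}\le kD$, and $\mathcal F_{[k]}$ contains every coordinate of $\phi$.

Given weights $w\in[0,1]^{S'}$, let $E_I$ be the orthogonal projection onto $w\mathcal F_I=\{wf:f\in\mathcal F_I\}$, where products are pointwise. In particular $E_\emptyset=0$. Define
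$$K_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}E_I,\qquad\text{so that}\qquad E_J=\sum_{I\subseteq J}K_I.$$
The matrix $K_J$ is symmetric and has range in $w\mathcal F_J$. It is block diagonal over the $J$-cells, because each $w\mathcal F_I$ with $I\subseteq J$ is spanned by vectors supported on single $J$-cells.

A *$J$-chain* is a product $K_{L_1}\cdots K_{L_r}$ with $r\ge2$, in which each $L_j$ is a nonempty proper subset of $J$ and $L_j\cup L_{j+1}=J$ for all $j$.

**Lemma A.4.** *Let $|J|\ge2$ and $q\ge1$.*

*(a) $K_J-K_J^{4q}$ is a signed sum of $O_q(1)$ $J$-chains, each with at most $4q$ factors.*

*(b) $\operatorname{tr}K_J^{4q}\le O_q(1)\cdot\max\|W\|_F^2$, where $W$ ranges over the $J$-chains with $2q$ factors.*

*Proof.* Fix a nonempty $L$. For $M\supseteq L$ put $G_M=\sum_{I:\,I\cup L=M}K_IK_L$. Then
$$\sum_{L\subseteq M'\subseteq M}G_{M'}=E_MK_L=K_L.$$
By induction, $G_L=K_L$ and $G_M=0$ for $M\supsetneq L$. So for $L\subsetneq J$,
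$$K_JK_L=-\sum_{I\subsetneq J:\ I\cup L=J}K_IK_L. \tag{8}$$

(a) For $j\ge1$ we have $K_J^j-K_J^{j+1}=K_J^j(E_J-K_J)=K_J^j\sum_{L\subsetneq J}K_L$. Applying (8) $j$ times turns this into a signed sum of chains with $j+1$ factors. Sum over $j=1,\dots,4q-1$.

(b) Consider tuples $z=(z_L)$ of vectors in $\mathbb R^{S'}$, indexed by the nonempty proper subsets of $J$. Define
$$\Psi z=\sum_LK_Lz_L,\qquad(\Gamma z)_I=-\sum_{L:\ I\cup L=J}K_Lz_L.$$
The map $\Psi$ is onto $w\mathcal F_J$, since $K_{\{i\}}=E_{\{i\}}$. By (8), $\Psi\Gamma=K_J\Psi$. So the restriction of $K_J$ to $w\mathcal F_J$ is a quotient of $\Gamma$. Therefore the nonzero eigenvalues of $K_J$, with multiplicity, are among those of $\Gamma$.

By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Thus $\operatorname{tr}K_J^{4q}\le\|\Gamma^{2q}\|_F^2$. Each block of $\Gamma^{2q}$ is a sum of $O_q(1)$ chains with $2q$ factors. ∎

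We now fix constants. Let $e_k=\alpha/3$ and $q_1=1$. For $s=k,\dots,2$, let
$$q_s=\lceil4b/e_s\rceil,\qquad e_{s-1}=e_s/(16q_s).$$
For $s\in[k]$, define the *level-$s$ score* of a point by
$$\rho_s(w,x)=\max_{|J|=s}\ 4n^{-e_s}N_J\,K_J^{4q_s}(x,x).$$
It is zero when $w(x)=0$.

**Lemma A.5.** *The following hold for all $w\in[0,1]^{S'}$ and $s\in[k]$.*

*(a) Suppose all scores of levels $1,\dots,s$ are at most 2, and $|J|=s$. Then $|K_J|$ is entrywise at most $n^{e_s}$ times a convex combination of $J$-words.*

*(b) Suppose all scores of levels $1,\dots,s-1$ are at most 2. Then at most $|S|/(4k)$ points have $\rho_s(w,x)\ge1/2$.*

*Proof.* Write $q=q_s$.

(a) We use induction on $s$. The matrix $K_J^{4q}$ is positive semidefinite and block diagonal over the $J$-cells. Its diagonal is at most $n^{e_s}/(2N_J)$. Hence $|K_J^{4q}|\le\frac12n^{e_s}P_J$ entrywise. For $s=1$ this suffices, because $K_J$ is a projection.

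For $s\ge2$, the induction hypothesis bounds each chain in Lemma A.4(a) by $n^{4qe_{s-1}}=n^{e_s/4}$ times a convex combination of $J$-words. The total coefficient is $\frac12n^{e_s}+O(n^{e_s/4})\le n^{e_s}$.

(b) For $|J|=s$, let $Y_J$ be the set of points with $K_J^{4q}(x,x)\ge n^{e_s}/(8N_J)$. It suffices to show that $|Y_J|=o(|S|)$ as $n\to\infty$.

If $s=1$, the block of $K_J$ on each $J$-cell is a projection of rank at most one. So the cell contains at most $8N_Jn^{-e_1}$ points of $Y_J$. By (5), $|Y_J|\le(8n^{-e_1})^\kappa|S|$.

If $s\ge2$, split a $J$-chain with $2q$ factors into $q$ consecutive pairs. By (a) for the lower levels, its entries are bounded in absolute value by those of $n^{e_s/8}W$, where $W$ is a convex combination of products of $q$ $J$-words. The rows of $W$ sum to at most 1. So Lemma A.3 gives $\|W\|_F^2\le|S|\,n^{e_s/4}(\log n)^b/N_J$. By Lemma A.4(b),
$$\operatorname{tr}K_J^{4q}=O\big(|S|\,n^{e_s/2}(\log n)^b/N_J\big).$$
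The diagonal entries are nonnegative, so $|Y_J|=O(n^{-e_s/2}(\log n)^b|S|)$. ∎

### A.4 Reweighting

Deleting the points with large scores would change the projections and could create new large scores. We therefore choose all weights at once. The first step is to show that much lighter points have almost no effect on heavier ones.

**Lemma A.6.** *There is a finite $G>0$, which may depend on the vectors, with the following property. Suppose $w>0$, $Y\subseteq S'$, and $w(y)\le2^{-G}w(x)$ for all $x\in Y$ and $y\notin Y$. Then*
$$|\rho_s(w,x)-\rho_s(w\mathbf 1_Y,x)|\le\tfrac12\qquad\forall x\in Y,\ s\in[k].$$

*Proof.* Fix $I$ and $Y$. Let $\mathcal F^0$ consist of the functions in $\mathcal F_I$ that vanish on $Y$, and let $\mathcal F^1$ be a complement of $\mathcal F^0$ in $\mathcal F_I$. Restriction to $Y$ is injective on $\mathcal F^1$. So there is $C_0$, independent of $w$, with $\|f\mathbf 1_{Y^c}\|_2\le C_0\|f\mathbf 1_Y\|_2$ on $\mathcal F^1$. Consequently
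$$\|wf\mathbf 1_{Y^c}\|_2\le C_02^{-G}\|wf\mathbf 1_Y\|_2\qquad\forall f\in\mathcal F^1.$$

Let $U$ be the orthogonal sum of $w\mathbf 1_Y\mathcal F^1$ and $w\mathcal F^0$. The map $w\mathbf 1_Yf+wf^0\mapsto wf+wf^0$ sends $U$ onto $w\mathcal F_I$. It moves each vector by at most $C_02^{-G}$ times its norm. Hence the difference between $E_I$ and the projection onto $U$ tends to zero as $G\to\infty$, uniformly in $w$.

The projection onto $U$ is block diagonal over $Y$ and $Y^c$. Its $Y$-block equals that of $E_I$ for the weights $w\mathbf 1_Y$. Each $K_J^{4q_s}$ is a fixed polynomial in the $E_I$, and there are finitely many pairs $(I,Y)$. So a large enough $G$ works. ∎

The value of $G$ will not enter any final bound.

**Lemma A.7.** *There is $w^*\in[0,1]^{S'}$ whose scores are all at most 2 and which equals 1 on at least $|S|/4$ points.*

*Proof.* For $s=0,\dots,k+1$, put $h_s=(k+1-s)\big((n+1)G+1\big)$. Let $\chi_s(t)=\min\{1,\max\{0,h_s+1-t\}\}$. For $u\in[0,h_0]^{S'}$ define
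$$F_x(u)=\max_{s\in[k]}\ \chi_s(u_x)\,\rho_s(2^{-u},x)\ -\ 1.$$
This is continuous, because the spaces $w\mathcal F_I$ have constant dimension for $w>0$. By Brouwer's theorem, the map $u\mapsto u+F(u)$, clipped coordinatewise to $[0,h_0]$, has a fixed point $u$. Put $w=2^{-u}$.

We cannot have $u_x=h_0$, since then $F_x(u)=-1$. So $F_x(u)\le0$ for all $x$, with equality whenever $u_x>0$. This gives two facts.

1. If $u_x\le h_s$, then $\rho_s(w,x)\le1$.
2. If $u_x>0$, then some $s\in[k]$ has $u_x<h_s+1$ and $\rho_s(w,x)\ge1$. We *charge* $x$ to one such $s$.

For each $s\in[k+1]$, the interval $(h_s+1,h_{s-1})$ has length $(n+1)G$. It therefore contains an open subinterval of length $G$ that contains no $u_x$. Let $Y_s$ be the set of points whose $u_x$ lies below this subinterval, and put $w_s=w\mathbf 1_{Y_s}$. By fact 1 and Lemma A.6, all scores of $w_s$ at levels below $s$ are at most $3/2$.

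A point charged to $s$ lies in $Y_s$, and Lemma A.6 gives $\rho_s(w_s,x)\ge1/2$. By Lemma A.5(b), at most $|S|/(4k)$ points are charged to $s$. So at least $|S'|-|S|/4\ge|S|/4$ points have $u_x=0$. Take $w^*=w_{k+1}$. ∎

**Proof of Theorem 3.1.** Use the weights $w^*$, and let $E=E_{[k]}=\sum_JK_J$. By Lemma A.5(a), each row of $E$ has $\ell_1$ norm at most $2^kn^{\alpha/3}$.

We have $\operatorname{tr}E\le kD$, while (4) gives $|S|/4>2kD$. So some $x$ has $w^*(x)=1$ and $E(x,x)\le1/2$. The projection $E$ fixes $w^*f$ for every coordinate $f$ of $\phi$. Reading this identity in row $x$,
$$\phi(x)=\frac1{1-E(x,x)}\sum_{y\ne x}E(x,y)\,w^*(y)\,\phi(y).$$
The coefficients have $\ell_1$ norm at most $2^{k+1}n^{\alpha/3}=O(D^\alpha)$. ∎

### A.5 The Regret Bound

**Lemma A.8.** *In every round, $p_t\{x:V_t(x)>u\}\le\Lambda/u$ for all $u>0$.*

*Proof.* Let $N=\lfloor u/(2A^2)\rfloor$, and draw $x,y_1,\dots,y_N$ independently from $p_t$. Fewer than $n_0$ of these $N+1$ draws lack an $A$-representation over the other draws. Otherwise Theorem 3.1, applied to those draws, would give a contradiction. By symmetry, $x$ lacks one with probability at most $n_0/(N+1)$.

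Call an arm *good* if it has an $A$-representation over $y_1,\dots,y_N$ with probability at least $1/2$. By Markov's inequality, the other arms have $p_t$-mass at most $2n_0/(N+1)\le\Lambda/u$.

For a good arm $x$, average such a representation over the sample, conditional on its existence. The result $\lambda$ is again an $A$-representation. An arm $y$ is sampled with probability at most $Np_t(y)$, so $|\lambda(y)|\le2ANp_t(y)$. Hence $V_t(x)\le2A^2N\le u$. ∎

**Proof of Theorem 3.2.** Let $\mathbb E_t$ denote expectation given the past and the adversary's choice of distribution in round $t$. Put $\beta=(A+1)\varepsilon$ and $\xi_t(x)=\lambda_{t,x}(x_t)g_t(x_t)/p_t(x_t)$. By (1) and the definition of $V_t$,
$$|\mathbb E_t\xi_t(x)-\mu_t(x)|\le\beta,\qquad|\xi_t(x)|\le V_t(x),\qquad\mathbb E_t\xi_t(x)^2\le V_t(x). \tag{9}$$

*Optimism.* We claim that $\mathbb E_t\exp\big(\eta(\mu_t(x)-\beta-\hat g_t(x))\big)\le1$. This is clear if $\eta V_t(x)>1/2$. Otherwise, using $e^z\le1+z+z^2$ for $z\le1$, the left side is at most
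$$e^{\eta(\mu_t(x)-\beta)-\eta^2V_t(x)}\big(1-\eta\,\mathbb E_t\xi_t(x)+\eta^2V_t(x)\big),$$
which is at most 1 by (9). Multiplying over rounds, summing over arms and applying Jensen's inequality,
$$\mathbb E\max_x\sum_t\big(\mu_t(x)-\beta-\hat g_t(x)\big)\le\frac{\ln|\mathcal A|}\eta. \tag{10}$$

*Multiplicative weights.* Since $\eta|\hat g_t(x)|\le1$, the standard Hedge inequality gives
$$\max_x\sum_t\hat g_t(x)\le\frac{\ln|\mathcal A|}\eta+\sum_t\sum_xp_t(x)\big(\hat g_t(x)+\eta\,\hat g_t(x)^2\big). \tag{11}$$

*Moments.* Let $\bar V_t=\min\{V_t,1/\eta\}$. In both cases of Step 3,
$$\mathbb E_t\hat g_t(x)\le\mu_t(x)+\beta+2\eta\bar V_t(x),\qquad\mathbb E_t\hat g_t(x)^2\le1+2\bar V_t(x).$$
Integrating Lemma A.8 gives $\sum_xp_t(x)\bar V_t(x)\le1+\Lambda\ln(1/\eta)$. Substitute these bounds into the expectation of (11), and add (10). Since $\sum_xp_t(x)\mu_t(x)=\mathbb E_t\mu_t(x_t)$, the theorem follows. ∎

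## B Lower Bound: Proof of Theorem 5.2

We adapt the equal-revenue construction of Kleinberg and Leighton (2003). The new point is that the seller could try to gain information by making some product very cheap.

**Instances.** Put $\tau=1/(8d)$, $N=\lceil4(dT)^{1/3}\rceil$ and $\varepsilon=1/(4N)$. Partition $[1/2,3/4)$ into intervals $I_1,\dots,I_N$ of length $\varepsilon$.

Each buyer has a uniformly random favorite product. Her other values are independent and uniform on $[0,\tau]$. In instance 0, her value for the favorite exceeds $r$ with probability
$$Q(r)=\min\{1,\ 1/(4r),\ \tfrac43(1-r)\}.$$
Thus $rQ(r)\le1/4$, with equality on $[1/4,3/4]$. In instance $j\in[N]$, buyers whose favorite is product 1 instead use $Q(r)+\frac14\operatorname{dist}(r,\mathbb R\setminus I_j)$.

On $I_j$ the density $-Q'$ lies in $[4/9,1]$, and it is changed by $\pm1/4$. So the likelihood ratio of instance $j$ to instance 0 lies in $[7/16,25/16]$, and it equals 1 unless $v_1\in I_j$. All joint densities are at most $4\tau^{-(d-1)}\le\sigma$.

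**Revenue.** Call a price vector *cheap* if some price is at most $\tau$. Under a cheap vector, buyers who favor that product pay at most $\tau$. Any purchase of a non-favorite product also brings at most $\tau$. So the expected revenue is at most $\frac{d-1}{4d}+\tau=\frac14-\frac1{8d}$ in instance 0. In instance $j$ this bound rises by at most $\varepsilon/(8d)$, and stays below $1/4$.

Under any other price vector, buyers purchase only their favorites. The optimum is therefore $1/4$ in instance 0 and at least $1/4+\varepsilon/(16d)$ in instance $j$. In instance $j$, revenue above $1/4$ requires a non-cheap vector with $x_1\in I_j$. Let $T_j$ count such rounds.

**Information.** Fix a price vector. Let $\mathbb P_j$ be the law under instance $j$, let $o\in\{0,\dots,d\}$ be the purchase, and let $\mathrm{KL}_j$ be the divergence between the laws of $o$ under $\mathbb P_0$ and $\mathbb P_j$, in that order. The chi-square bound and the likelihood ratio give
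$$\mathrm{KL}_j\le3\sum_o\frac{(\mathbb P_j(o)-\mathbb P_0(o))^2}{\mathbb P_0(o)},\qquad|\mathbb P_j(o)-\mathbb P_0(o)|\le\mathbb P_0(o,\ v_1\in I_j)\le\varepsilon.$$
The intervals are disjoint, so $\sum_j\mathrm{KL}_j\le3(d+1)\varepsilon$.

If the vector is not cheap, only the index $j$ with $x_1\in I_j$ contributes. Only the outcomes "product 1" and "no purchase" change, and their $\mathbb P_0$-probabilities are at least $1/(3d)$ and $1/(2d)$. In this case $\sum_j\mathrm{KL}_j\le15d\varepsilon^2$.

**Conclusion.** If the algorithm has more than $\varepsilon T$ cheap rounds in expectation on instance 0, its regret there is at least $\varepsilon T/(8d)$. Otherwise, by the chain rule, the divergences of the full histories sum to at most $21d\varepsilon^2T$. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_j\mathbb E_j[T_j]\le\frac TN+T\sqrt{\frac{21d\varepsilon^2T}{2N}}\le\frac T2.$$
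So some instance has expected regret at least $\varepsilon T/(32d)$. In both cases the regret is $\Omega_d(T^{2/3})$. ∎
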